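# Ignorable Losses for Unnormalized Models with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation estimators for unnormalized models come with neither an objective function nor a general convergence guarantee. We show that these two gaps coincide, and we determine when they can be closed. A smooth proper loss extends to incomplete records so as to stay proper under every missing at random mechanism if and only if its imputation algorithm is locally stable in every model. For each family of missing patterns, we find all such losses. They are sums of conditional losses over an ordered partition of the coordinates, and the loss must be logarithmic on every block where the patterns are not nested. In particular, if each entry can be missing alone, the log-likelihood is the only solution. This holds even for losses designed for the Ising models on one connected graph, so every valid loss there computes the normalizing constant. We also show that imputed score matching can be unstable at any positive missing rate, and we give the exact condition under which imputed noise contrastive estimation is always stable.

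## 1 INTRODUCTION

An unnormalized model specifies a density $p(x;\theta)=\tilde p(x;\theta)/Z(\theta)$ through $\tilde p$ alone, because $Z(\theta)$ is too costly to compute. Pseudo-likelihood (Besag, 1975), score matching (Hyvärinen, 2005) and noise contrastive estimation (NCE; Gutmann and Hyvärinen, 2010) fit such models by replacing the log-likelihood with another loss.

With missing data, this replacement has a cost. If the data are missing at random (MAR), the likelihood of the observed entries is a valid objective whatever the missing mechanism is (Rubin, 1976; Takai and Kano, 2013), and the EM algorithm improves it at each step (Dempster et al., 1977). Uehara, Matsuda and Kim (2020) adapted score matching and NCE to MAR data by imputing their estimating equations. The resulting methods, FISCORE and FINCE, are not derived from an observed-data objective. Their convergence rests on a spectral radius condition, which those authors verified for one variant of FINCE and left open for FISCORE. Givens et al. (2025) obtained an objective by matching marginal scores, but their main results assume that data are missing completely at random.

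In this study, we ask for a converse of Rubin's theorem: *which losses can ignore a MAR mechanism, and can any of them avoid the normalizing constant?* The loss of an incomplete record may be any smooth function of its observed entries and the candidate density.

It is known that M-estimators are in general inconsistent under MAR (Frahm et al., 2020), and that the usual consistency proof relies on the logarithm (Näf et al., 2024). These observations leave open whether a better loss for the incomplete records would repair the problem. We settle this for every family of patterns. Appendix C compares our results with earlier characterizations of the logarithmic loss.

We make the following contributions.

- We classify the smooth losses that can ignore MAR mechanisms, and show that they are exactly those whose imputation algorithm is always stable.
- We prove that the likelihood remains the only solution when the loss is designed for one class of Markov random fields.
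- We show that the spectral radius condition for FISCORE can fail at every true density and every positive missing rate. We characterize when it always holds for FINCE, and give a sufficient condition with a sharp constant for FISCORE.

## 2 PRELIMINARY

### 2.1 Notations

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ with $d\ge2$. Each factor is a finite set with at least two points, a circle, or $\mathbb R$. The base measure $\mu$ is the product of uniform distributions on the first two kinds of factor and standard normal distributions on the third. We write $x_A$ and $x_{-A}$ for the coordinates inside and outside $A\subset[d]$. Relations in $L^2=L^2(\mu)$ hold almost everywhere.

Let $V$ be the algebra of bounded functions with bounded derivatives of all orders in the continuous coordinates. Let $V_A$ and $V_{-A}$ consist of those that depend only on $x_A$ and $x_{-A}$, respectively. Products of one-variable functions in $V$ span a dense subspace of $L^2$. Let $\mathcal P$ be the set of $\mu$-densities $p\in V$ with $\inf p>0$. Our impossibility results apply a fortiori to any larger class of densities.

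For $p\in\mathcal P$, put
$$\langle v,w\rangle=\mathrm E_p[vw],\qquad \mathrm E_Mv=\mathrm E_p[v\mid x_{-M}],\qquad N_M=\{v\in V:\mathrm E_Mv=0\}.$$
The conditional covariance given $x_{-M}$ is $\mathrm{cov}_M$. The operator $\mathrm E_M$ maps $V$ onto $V_{-M}$, and $N_M$ is dense in its kernel.

A *model* is a map $\theta\mapsto p_\theta\in\mathcal P$ on an open subset of $\mathbb R^k$ such that $\log p_\theta(x)$ and all its derivatives in $(\theta,x)$ are bounded, locally uniformly in $\theta$. Its score is $s=\nabla_\theta\log p_\theta$. Segments in $\mathcal P$ and exponential tilts $p_\theta\propto p\exp(\theta^\top v)$ with $v\in V^k$ are models. Appendix A lists the notation.

### 2.2 Proper Losses

A *loss* assigns a function $\ell(q)=\ell(q;\cdot)\in L^2$ to each $q\in\mathcal P$. It is *proper* if
$$\mathrm{Div}(p,q)=\mathrm E_p[\ell(q)-\ell(p)]\ge0\quad\text{for all }p,q\in\mathcal P.$$
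It is *smooth* if, along every model, $\theta\mapsto\ell(p_\theta)$ is $C^2$ as a map into $L^2$ and
$$\nabla_\theta\ell(p_\theta)=-\Phi_{p_\theta}s,$$
where $\Phi_p:V\to L^2$ is linear and $\Phi_p1=0$. For the logarithmic loss $-\log q$, we have $\Phi v=v-\mathrm E_pv$. For score matching, $\langle\Phi v,w\rangle=\mathrm E_p[\nabla_xv\cdot\nabla_xw]$.

A smooth proper loss satisfies $\mathrm E_\theta[\nabla\ell(p_\theta)]=0$. Differentiation gives $\mathrm E[\nabla^2\ell]=\mathrm E[(\Phi s)s^\top]$. Hence $\Phi$ is symmetric and positive semidefinite; it is the metric induced by the loss (Dawid, 2007). We call $\ell$ *nondegenerate* if $\langle\Phi_pv,v\rangle>0$ for every $p$ and every nonconstant $v$.

### 2.3 Missing Data and Imputation

A *pattern* is a nonempty set $M\subset[d]$ of missing coordinates. Fix a family $\mathcal M$ of patterns. A MAR *mechanism* consists of nonnegative functions $\pi_M\in V_{-M}$, $M\in\mathcal M$, with
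$$\bar\pi=\sup_x\sum_{M\in\mathcal M}\pi_M(x)<1.$$
A record $x$ has pattern $M$ with probability $\pi_M(x)$, and is complete with the remaining probability $\pi_\emptyset(x)$.

An *extension* of $\ell=\ell_\emptyset$ is a family of losses $\ell_M$, $M\in\mathcal M$, each $C^2$ along models, such that $\ell_M(q;x)$ depends on $x$ only through $x_{-M}$. Its risk is
$$R_\pi(p,q)=\sum_{M\in\mathcal M\cup\{\emptyset\}}\mathrm E_p[\pi_M\,\ell_M(q)].$$
The extension is **ignorable** if $R_\pi(p,q)\ge R_\pi(p,p)$ for all $p,q$ and all mechanisms $\pi$. It is **locally ignorable** if this holds for all $p,q$ and all $\pi$ in a uniform neighborhood of one mechanism $\pi^0$ with $\inf\pi^0_M>0$ for every $M\in\mathcal M$. In the latter case the extension may depend on $\pi^0$.

The *imputation algorithm* takes $\theta_{t+1}$ to be the solution of
$$\sum_{i=1}^n\mathrm E_{\theta_t}\big[\nabla_\theta\ell(p_\theta;x_i)\mid x_{i,\mathrm{obs}}\big]=0.$$
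It is an instance of the algorithm of Elashoff and Ryan (2004). For score matching it is FISCORE with infinitely many imputations, the limit considered throughout.

Define
$$T=\sum_{M\in\mathcal M}\pi_M(1-\mathrm E_M).$$
Then $1-T$ is the usual information operator for missing data (Tsiatis, 2006). The operator $T$ is self-adjoint, and $0\le T\le\bar\pi$ because $\mathrm E[\pi_M\,\mathrm{cov}_M(v,v)]\le\mathrm E[\pi_Mv^2]$. The matrices of Uehara et al. (2020, Section 4) take the form
$$\mathcal I_3=\mathrm E[(\Phi s)s^\top],\qquad\mathcal I_2=\mathrm E[(\Phi s)(Ts)^\top],\qquad\mathcal I_1=\mathcal I_3-\mathcal I_2.$$
Their asymptotic variance involves $\mathcal I_1^{-1}$, and the Jacobian of the population update at the truth is $\mathcal I_3^{-1}\mathcal I_2$. We call the algorithm *stable* if this Jacobian has spectral radius less than one. Statements about these matrices refer to true parameters with nonsingular complete-data Fisher information.

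## 3 IGNORABLE LOSSES

All proofs are in Appendix B.

### 3.1 Blocks of a Pattern Family

Draw an arrow $i\to k$ if some pattern has $i$ observed and $k$ missing. A strongly connected component of this graph with at least two vertices is a *cyclic block*. The remaining coordinates form *acyclic blocks*, where two coordinates share a block if they belong to exactly the same patterns.

Coordinates in different blocks are always joined by an arrow. Coordinates in one acyclic block have the same neighbors, so a cycle through several blocks would lie in one strongly connected component, which is impossible. Hence the blocks have a unique order $B_1,\dots,B_r$ in which all arrows between blocks point forward. It follows that every pattern has the form
$$M=C\cup B_{j+1}\cup\dots\cup B_r,\qquad\emptyset\ne C\subset B_j,\tag{1}$$
with $C=B_j$ if $B_j$ is acyclic.

There is no cyclic block exactly when the patterns are nested, which is the monotone case. The patterns $\{2\},\{3\}$ with $d=3$ give the acyclic block $\{1\}$ followed by the cyclic block $\{2,3\}$. The patterns $\{1\},\dots,\{d\}$ give a single cyclic block, as do any two complementary patterns.

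Write $x_{<j}$ and $x_{\le j}$ for the coordinates in the first $j-1$ and the first $j$ blocks. Let $q_j$ be the conditional density of $x_{B_j}$ given $x_{<j}$ under $q$. A *conditional loss* for $B_j$ is a smooth loss $S_j$, depending on $x$ only through $x_{\le j}$, with two properties:

1. $S_j(q;x)=S_j(q';x)$ wherever $q_j(\cdot\mid x_{<j})=q'_j(\cdot\mid x_{<j})$.
2. $\mathrm E_p[S_j(q)-S_j(p)\mid x_{<j}]\ge0$ for all $p,q$.

On a finite space, this amounts to choosing a proper loss on $\mathcal X_{B_j}$ for each value of $x_{<j}$.

### 3.2 Classification

**Theorem 1.** *For a smooth proper loss $\ell$, the following are equivalent.*

*(a) $\ell$ has an ignorable extension.*

*(b) $\ell$ has a locally ignorable extension.*

*(c) $\ell(q;x)=b(x)+\sum_{j=1}^rS_j(q;x)$, where $S_j$ is a conditional loss for $B_j$, and on every cyclic block*
$$S_j(q;x)=-c_j(x_{<j})\log q_j(x_{B_j}\mid x_{<j})$$
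*with a nonnegative $c_j\in L^2$ that does not depend on $q$.*

*If $\ell$ is nondegenerate, they are also equivalent to each of the following.*

*(d) The imputation algorithm is stable for every model and every mechanism.*

*(e) $\mathcal I_1$ is nonsingular for every model and every mechanism.*

The proof shows that each condition means that $\Phi$ commutes with every operator $T$. Two patterns that are not nested then force $\Phi$ to act as a scalar on the coordinates where they differ. By (b), knowing the mechanism up to an arbitrarily small error does not enlarge the class.

Under (c), an ignorable extension for the pattern (1) is
$$\ell_M(q;x)=\sum_{k<j}S_k(q;x)-c_j(x_{<j})\log q(x_{B_j\setminus C}\mid x_{<j}),\tag{2}$$
where the last term is absent if $C=B_j$. Such extensions share the main properties of the observed likelihood.

**Theorem 2.** *An ignorable extension of a smooth proper loss satisfies $\nabla\ell_M=\mathrm E_M\nabla\ell$ along every model. It is therefore unique up to terms free of $q$. Moreover,*
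$$(1-\bar\pi)\,\mathrm{Div}(p,q)\le R_\pi(p,q)-R_\pi(p,p)\le\mathrm{Div}(p,q),\tag{3}$$
$$\ell_M(q)-\ell_M(p)\le\mathrm E_p[\ell(q)-\ell(p)\mid x_{-M}].\tag{4}$$
*If $\ell$ is nondegenerate, the eigenvalues of $\mathcal I_3^{-1}\mathcal I_2$ lie in $[0,\bar\pi]$.*

Thus the estimating equation of an ignorable loss is necessarily the imputed equation. Inequality (4) is the descent property of EM: lowering the imputed loss lowers the observed-data loss. For the Hellinger distance, an analog of (3) appears in Chérief-Abdellatif and Näf (2026).

**Corollary 1.** *The losses $b(x)-c\log q(x)$, with constant $c\ge0$, are the only smooth proper losses with an ignorable extension if and only if the graph of Section 3.1 is strongly connected.*

For such patterns, no choice of losses for the incomplete records makes score matching or pseudo-likelihood ignorable. The same holds for robust losses such as the maximum mean discrepancy used by Chérief-Abdellatif and Näf (2025).

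### 3.3 When the Normalizing Constant Can Be Avoided

The first block is acyclic exactly when some coordinate is observed in every record that is not entirely missing. Suppose this holds and the coordinates are continuous. Put $\psi_i=\partial_i\log\tilde p$, with $\tilde p$ taken relative to Lebesgue measure. On each acyclic block we may use score matching for $q_j$, namely
$$S_j=\sum_{i\in B_j}\Big\{\mathrm E_\theta[\partial_i\psi_i+\psi_i^2\mid x_{\le j}]-\tfrac12\mathrm E_\theta[\psi_i\mid x_{\le j}]^2\Big\}.$$
This is the marginal score matching loss of Givens et al. (2025) with the sum restricted to one block. On cyclic blocks we use $-\log q_j$. The resulting loss is ignorable, its imputation algorithm is always stable, and it involves no integral over $x_{B_1}$.

With a single pattern, this method matches the marginal score of the always observed coordinates on all records. It matches the conditional score of the other coordinates on the complete records.

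If instead $B_1$ is cyclic, every nondegenerate ignorable loss contains the term
$$c_1\log Z(\theta)-c_1\log\int\tilde p(x;\theta)\,\mathrm dx_{-B_1}$$
with a constant $c_1>0$. Everything in the loss other than $c_1\log Z(\theta)$ depends on $\tilde p$ only through its restriction to the observed value of $x_{B_1}$. The normalizing constant therefore cannot cancel.

## 4 EXTENSION TO MARKOV RANDOM FIELDS

Theorem 1 concerns losses defined for all densities. A loss designed for one model class faces fewer constraints. For Markov random fields, this freedom does not help.

Fix a connected graph on $[d]$. Let $\mathcal U\subset V$ be a linear space that contains $V_{\{i,k\}}$ for every edge $\{i,k\}$, and let $\mathcal P_{\mathcal U}=\{p\propto e^u:u\in\mathcal U\}$. On a finite space this is a finite-dimensional exponential family.

**Theorem 3.** *Suppose $\mathcal M$ contains $\{1\},\dots,\{d\}$. Let $\ell$ and its extension be defined only on $\mathcal P_{\mathcal U}$, and be $C^2$ along exponential tilts in $\mathcal P_{\mathcal U}$. If the extension is locally ignorable for $p,q\in\mathcal P_{\mathcal U}$, then there is a constant $c\ge0$ such that*
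$$\ell_M(q;x)=b_M(x_{-M})-c\log q(x_{-M})\qquad\text{for all }M\in\mathcal M\cup\{\emptyset\}.$$

Consider the Ising model $p_\theta(x)=\exp(\theta^\top t(x))/Z(\theta)$ on $\{\pm1\}^d$. Here $t(x)$ lists the spins and the edge products of a connected graph, and $Z(0)=1$.

**Corollary 2.** *Suppose each spin can be missing alone. If a $C^2$ loss for this model depends on $\theta$ and has a locally ignorable extension, then for some $c>0$,*
$$\ell(p_\theta;x)-\ell(p_0;x)=c\{\log Z(\theta)-\theta^\top t(x)\}.$$
*Hence four evaluations of the loss on complete records determine $Z(\theta)$.*

Unless NP = RP, there is no fully polynomial randomized approximation scheme for Ising partition functions on 3-regular graphs (Sly and Sun, 2014). With complete data, pseudo-likelihood is a valid loss that takes linear time to evaluate. With at most one missing spin per record, at an arbitrarily small rate, every valid smooth loss is as hard to evaluate as $Z(\theta)$.

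## 5 STABILITY OF FISCORE AND FINCE

### 5.1 FISCORE

Theorem 1 excludes stability in all models. For score matching, the failure occurs at every true density and every positive missing rate.

**Theorem 4.** *Let all coordinates be continuous. Fix $p\in\mathcal P$, a pattern $M\ne[d]$, $\varepsilon\in(0,1)$ and $\rho>0$. There are a one-parameter exponential family through $p$, and a mechanism with the single pattern $M$ and $\bar\pi\le\varepsilon$, for which FISCORE has $\mathcal I_3^{-1}\mathcal I_2=\rho$ at $p$.*

For $\rho>1$ the truth repels the iteration. For $\rho=1$ we have $\mathcal I_1=0$, although the observed data retain at least a fraction $1-\varepsilon$ of the Fisher information. Invertibility of $\mathcal I_1$ is thus a substantive assumption in the asymptotic theory of FISCORE.

**Example 5.1.** Instability also occurs in a Gaussian model, where it can be checked directly. Let $e=x_2-\beta x_1$ and
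$$\tilde p(x;\theta)=\exp\{-x_1^2/2-e^2/2+\theta(x_2-x_1)\}.$$
Then $x_1\sim\mathrm N((\beta-1)\theta,1)$ and $e\sim\mathrm N(\theta,1)$ are independent. Let $x_2$ be missing with constant probability $a$.

The score matching estimating function is $x_1-(1+\beta)e+2\theta$, and imputation replaces a missing $e$ by $\theta_t$. The update is therefore affine in $\theta_t$ with slope $\hat a(1+\beta)/2$, where $\hat a$ is the fraction of incomplete records. For $\beta=7$ and $\hat a=a=0.3$, the slope is $1.2$. The iteration diverges from every starting point except its fixed point, while the fraction of missing information is only $0.3/37<1\%$.

A particular model can still be stable. Let $\mathcal J=\mathrm E[(\Phi s)(\Phi s)^\top]$. Then $\mathcal G=\mathcal I_3\mathcal J^{-1}\mathcal I_3$ is the inverse asymptotic variance of the complete-data estimator. Let $\mathcal I_{\mathrm{mis}}=\mathrm E[s(Ts)^\top]$ be the missing Fisher information.

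**Theorem 5.** *For a nondegenerate smooth proper loss, the spectral radius $\rho$ of $\mathcal I_3^{-1}\mathcal I_2$ satisfies*
$$\rho^2\le\bar\pi\,\lambda_{\max}(\mathcal G^{-1}\mathcal I_{\mathrm{mis}}).$$
*In particular, the algorithm is stable if $\bar\pi\,\mathcal I_{\mathrm{mis}}\prec\mathcal G$.*

The proof uses only second moments, so it covers Example 5.1. There the two sides are $a^2(1+\beta)^2/4$ and $a^2\{1+(1+\beta)^2\}/4$. Taking $a=2/(1+\beta)$ and $\beta\to\infty$ shows that the constant in the stability condition cannot be improved.

### 5.2 FINCE

Consider NCE with a noise density $\nu\in\mathcal P$ and a smooth Bregman generator $f$ with $f''>0$. It fits $q(x;\tau)=e^{-c}\tilde p(x;\theta)$, where $\tau=(c,\theta)$. At the true density $p$, put $v=\nabla_\tau\log q$ and $\omega=(p/\nu)f''(p/\nu)$. The matrices of Uehara et al. (2020) are
$$\mathcal I_3=\mathrm E[\omega vv^\top],\qquad\mathcal I_2=\mathrm E[\omega v(Tv)^\top].$$

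**Theorem 6.** *Suppose $[d]\notin\mathcal M$. FINCE is stable at $p$ for every model through $p$ and every mechanism if and only if $\omega$ does not depend on any coordinate that can be missing.*

For the original NCE, $\omega=\nu/(\nu+p)$. The condition then says that the noise has the true conditional law of the sometimes missing coordinates given the others.

For nonempty $\mathcal M$, the condition holds for all $p$ and $\nu$ exactly when $tf''(t)$ is constant. Up to scale and affine terms, this means $f(t)=t\log t$. Thus the one generator for which Uehara et al. (2020, Corollary 3) proved stability is the only generator for which it always holds.

## 6 CONCLUSION

We have determined the smooth losses that can ignore a MAR mechanism and shown that they are the losses for which imputation is always stable. Nested patterns leave a free choice of conditional losses. Patterns that are not nested force the likelihood on the block they generate.

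The results concern exact properness of a loss averaged over records. They do not exclude methods that estimate the mechanism, criteria such as the squared norm of an estimating equation, or approximately ignorable losses. The cost of approximate ignorability is a question for further work.

## A SUMMARY OF NOTATIONS

| Symbol | Meaning |
|---|---|
| $V_A$, $V_{-A}$ | Smooth bounded functions of $x_A$, of $x_{-A}$ |
| $\mathrm E_M$, $\mathrm{cov}_M$ | Conditional mean and covariance given $x_{-M}$ |
| $\int_M$ | Integration over $x_M$ with respect to $\mu$ |
| $N_M$ | Functions $v\in V$ with $\mathrm E_Mv=0$, equivalently $\int_Mpv=0$ |
| $\Phi$ | Operator with $\nabla\ell=-\Phi s$ |
| $T_{M,g}$ | $g(1-\mathrm E_M)$, for $g\in V_{-M}$ |
| $D_j$ | $B_{j+1}\cup\dots\cup B_r$, so $D_0=[d]$ and $D_r=\emptyset$ |
| $\Pi_j$ | $\mathrm E_{D_j}-\mathrm E_{D_{j-1}}$; $\Pi_js$ is the score of the $j$th conditional density |

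## B PROOF

### B.1 Compatible Sets

In this subsection, fix $p\in\mathcal P$ and a symmetric positive semidefinite linear map $\Phi:V\to L^2$ with $\Phi1=0$. Call $M\subset[d]$ *compatible* if
$$\Phi(gv)=g\,\Phi v\qquad\text{for all }g\in V_{-M},\ v\in N_M.$$
By symmetry of $\Phi$, this identity is equivalent to
$$\langle gv,\Phi w\rangle=\langle g\,\Phi v,w\rangle\qquad\text{for all }w\in V.\tag{5}$$
Both sides of (5) are $L^2$-continuous in $g$, because $v$ and $w$ are bounded. The sets $\emptyset$ and $[d]$ are always compatible.

**Lemma 1.** *Let $K$ be self-adjoint on $L^2(p)$ with $\alpha\le K\le\beta$. If $KV\subset V$ and $K\Phi=\Phi K$ on $V$, then*
$$\alpha\langle\Phi v,v\rangle\le\langle\Phi v,Kv\rangle\le\beta\langle\Phi v,v\rangle.$$

**Proof.** For every polynomial $P$, we have $\langle\Phi v,P(K)^2v\rangle=\langle\Phi P(K)v,P(K)v\rangle\ge0$. Let $P(t)$ converge uniformly on $[\alpha,\beta]$ to $\sqrt{t-\alpha}$, and then to $\sqrt{\beta-t}$. ∎

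**Lemma 2.** *The following are equivalent.*

*(i) $M$ is compatible.*

*(ii) $\Phi$ commutes with $T_{M,g}$ for every $g\in V_{-M}$, and in particular with $\mathrm E_M$.*

*(iii) $\langle\Phi v,T_{M,g}v\rangle\le\langle\Phi v,v\rangle$ for all $v\in V$ and all $g\in V_{-M}$ with $0\le g\le1$.*

**Proof.** Assume (i). For $v\in N_M$ and $g\in V_{-M}$,
$$\langle v,\Phi g\rangle=\langle\Phi v,g\rangle=\langle\Phi(gv),1\rangle=0.$$
Hence $\mathrm E_M\Phi v=0$, and $\Phi g$ is a function of $x_{-M}$. So $\Phi$ commutes with $\mathrm E_M$, and together with (i) this gives (ii). Lemma 1 shows that (ii) implies (iii).

Assume (iii). Taking $g=1$ gives $\langle\Phi v,\mathrm E_Mv\rangle\ge0$ for all $v\in V$. Substitute $tv+h$, with $v\in N_M$ and $h\in V_{-M}$. Then $t\langle\Phi v,h\rangle+\langle\Phi h,h\rangle\ge0$ for all real $t$. Thus $\mathrm E_M\Phi v=0$ for $v\in N_M$.

For $v\in N_M$, condition (iii) also gives $\langle\Phi v,(1-g)v\rangle\ge0$ whenever $0\le g\le1$. Hence $\mathrm E_M[v\Phi v]\ge0$. Apply this to $v'=(g-t)v+\sigma w$, where $g\in V_{-M}$, $v,w\in N_M$ and $t,\sigma\in\mathbb R$:
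$$(g-t)\,\mathrm E_M[v\Phi v']+\sigma\,\mathrm E_M[w\Phi v']\ge0,\qquad\Phi v'=\Phi(gv)-t\Phi v+\sigma\Phi w.$$
The left side is a polynomial in $(t,\sigma)$ whose coefficients are functions of $x_{-M}$. Outside one null set it is nonnegative for all rational $(t,\sigma)$, hence for all real $(t,\sigma)$. At each such point choose $t=g(x_{-M})$. This gives
$$\sigma\,\mathrm E_M\big[w\{\Phi(gv)-g\Phi v\}\big]+\sigma^2\,\mathrm E_M[w\Phi w]\ge0\quad\text{for all }\sigma.$$
The coefficient of $\sigma$ must vanish. So $\Phi(gv)-g\Phi v$ is orthogonal to $N_M$. It also lies in the kernel of $\mathrm E_M$, in which $N_M$ is dense. It is therefore zero. ∎

**Lemma 3.** *Let $A,A'$ be compatible. Then $I=A\cap A'$ and $U=A\cup A'$ are compatible. If neither of $A,A'$ contains the other, there is a function $c\in L^2$ of $x_{-U}$ such that*
$$\Phi v=cv\qquad\text{for all }v\in W:=V_{-I}\cap N_U,$$
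*and every set between $I$ and $U$ is compatible.*

**Proof.** *Union.* For $v\in N_U$, put $v_2=p^{-1}\int_Apv$. Then $v-v_2\in N_A$ and $v_2\in N_{A'}$. Since $V_{-U}\subset V_{-A}\cap V_{-A'}$, the set $U$ is compatible.

*Intersection.* Let $v\in N_I$, $g_1\in V_{-A}$ and $g_2\in V_{-A'}$. Both $v$ and $g_2v$ lie in $N_I\subset N_A\cap N_{A'}$. Therefore $\Phi(g_1g_2v)=g_1g_2\Phi v$. The products $g_1g_2$ span an $L^2$-dense subspace of $V_{-I}$, so (5) shows that $I$ is compatible.

*The multiplier.* Suppose $A\setminus A'$ and $A'\setminus A$ are nonempty, and put $\bar p=\int_Ip$. Let $\alpha\in V_{A\setminus A'}$ and $\beta\in V_{A'\setminus A}$ have $\mu$-mean zero. Then $\alpha/\bar p\in N_A$ and $\beta\in V_{-A}$. Likewise $\beta/\bar p\in N_{A'}$ and $\alpha\in V_{-A'}$. Hence
$$\beta\,\Phi(\alpha/\bar p)=\Phi(\alpha\beta/\bar p)=\alpha\,\Phi(\beta/\bar p).\tag{6}$$

Choose finitely many such functions $\beta_l$ with $\inf\sum_l\beta_l^2>0$. Centered indicators, or a centered sine and cosine of one coordinate, will do. Define
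$$c=\bar p\,\frac{\sum_l\beta_l\,\Phi(\beta_l/\bar p)}{\sum_l\beta_l^2}\in L^2.$$
It is a function of $x_{-I}$, because $\Phi$ commutes with $\mathrm E_I$. By (6), $\Phi(\alpha/\bar p)=c\alpha/\bar p$ for every $\alpha$. Using (6) again, with finitely many $\alpha$ that have no common zero, gives $\Phi(\beta/\bar p)=c\beta/\bar p$ for every $\beta$.

Since $\mathrm E_A\Phi(\alpha/\bar p)=0$, we have $\int_{A\setminus A'}c\,\alpha=0$ for every mean-zero $\alpha$. Thus $c$ does not depend on $x_{A\setminus A'}$. By the same argument it does not depend on $x_{A'\setminus A}$. So it is a function of $x_{-U}$.

Compatibility now gives $\Phi w=cw$ for $w=g\alpha/\bar p$ with $g\in V_{-A}$, and for $w=h\beta/\bar p$ with $h\in V_{-A'}$. These functions span a dense subspace of $W$. Indeed, for $v\in W$, the function $F=\bar pv$ is the sum of $F-\int_{A\setminus A'}F$ and $\int_{A\setminus A'}F$. The first has mean zero in $x_{A\setminus A'}$, and the second has mean zero in $x_{A'\setminus A}$.

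For $v\in W$, the function $\Phi v-cv$ lies in the closure of $W$, since $\Phi$ commutes with $\mathrm E_I$ and $\mathrm E_U$. For each $w$ above, $\langle\Phi v-cv,w\rangle=\langle v,\Phi w-cw\rangle=0$. Hence $\Phi v=cv$.

*Intermediate sets.* Let $I\subset C\subset U$, $v\in N_C$ and $g\in V_{-C}$. Write $v=(v-\mathrm E_Iv)+\mathrm E_Iv$. Compatibility of $I$ applies to the first term. For the second, both $\mathrm E_Iv$ and $g\,\mathrm E_Iv$ lie in $W$, where $\Phi$ is multiplication by $c$. Thus $\Phi(gv)=g\Phi v$. ∎

**Lemma 4.** *If every pattern is compatible, then every $D_j$ is compatible. If in addition $B_j$ is cyclic, $\Phi$ acts on $\Pi_jV$ as multiplication by a function of $x_{<j}$.*

**Proof.** Let $0<j<r$. For $i\notin D_j$ and $k\in D_j$ there is an arrow $i\to k$, so some pattern $M_{ik}$ contains $k$ but not $i$. Then $D_j=\bigcup_k\bigcap_iM_{ik}$ is compatible by Lemma 3.

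Let $B_j$ be cyclic. Let $\mathcal C$ be the family of sets $C\subset B_j$ for which $C\cup D_j$ is compatible. It contains every trace $M\cap B_j$ of a pattern, because $(M\cap B_j)\cup D_j=(M\cup D_j)\cap D_{j-1}$.

Some trace $C_0$ differs from both $\emptyset$ and $B_j$. Choose a maximal interval $[I,U]=\{C:I\subset C\subset U\}$ that contains $C_0$ and is contained in $\mathcal C$.

Let $C$ be a trace with $C\not\subset I$ and $U\not\subset C$. The set $A=I\cup(U\setminus C)$ belongs to $[I,U]$, and neither of $A,C$ contains the other. By Lemma 3, $\mathcal C$ contains
$$[A\cap C,\,A\cup C]=[I\cap C,\,U\cup C].$$
Maximality gives $I\subset C\subset U$.

Consequently every trace is comparable, under inclusion, with both $I$ and $U$. If a subset of $B_j$ is comparable with every trace, no arrow leads from it to the rest of $B_j$. By strong connectivity, such a subset is $\emptyset$ or $B_j$. Since $I\subset C_0\subset U$, we obtain $I=\emptyset$ and $U=B_j$.

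Finally, apply Lemma 3 to $C_0\cup D_j$ and $(B_j\setminus C_0)\cup D_j$. For these sets, $W=\Pi_jV$. ∎

### B.2 Proofs for Section 3

**Lemma 5.** *Suppose a loss and its extension are $C^2$ along a given model, and the extension is locally ignorable for $p,q$ in that model. Then, at every parameter and for every $M\in\mathcal M$,*
$$\nabla\ell_M=\mathrm E_M\nabla\ell,\qquad\mathrm E[\nabla\ell]=0,\qquad\mathrm{cov}_M(\partial_a\ell,s_b)=\mathrm{cov}_M(\partial_b\ell,s_a).$$

**Proof.** The risk is minimized at the truth, so $\sum_M\mathrm E_\theta[\pi_M\nabla\ell_M(p_\theta)]=0$ for all $\pi$ near $\pi^0$. The sum includes $M=\emptyset$. For $g\in V_{-M}$ and small $\varepsilon$, add $\varepsilon g$ to $\pi^0_M$ and subtract it from $\pi^0_\emptyset$. This gives
$$\mathrm E_\theta\big[g\,\nabla(\ell-\ell_M)(p_\theta)\big]=0\quad\text{for all }\theta,\tag{7}$$
which is the first identity. Substituting it into the first-order condition gives the second. Differentiating (7) gives
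$$\mathrm E[g\,\mathrm{cov}_M(\partial_a\ell,s_b)]=-\mathrm E[g\,\partial_a\partial_b(\ell-\ell_M)].$$
The right side is symmetric in $a,b$, and $g$ is arbitrary. ∎

**Proof of Theorem 1.** Let (K) be the statement that every pattern is compatible with $\Phi_p$ at every $p$. We prove (a) ⇒ (b) ⇒ (K) ⇒ (c) ⇒ (a), and then (K) ⇒ (d) ⇒ (e) ⇒ (K). The first implication is immediate.

*(b) ⇒ (K).* Apply Lemma 5 to the model proportional to $p\exp(\theta_1v+\theta_2w)$. It gives
$$\mathrm{cov}_M(\Phi v,w)=\mathrm{cov}_M(v,\Phi w).\tag{8}$$
Multiplying by $g\in V_{-M}$ and integrating, we get
$$\langle T_{M,g}\Phi v,w\rangle=\langle T_{M,g}v,\Phi w\rangle=\langle\Phi T_{M,g}v,w\rangle.$$
So $M$ is compatible by Lemma 2. Reversing these steps shows that (8) holds for every compatible set.

*(K) ⇒ (c), Step 1: construction of $S_j$.* By Lemma 4, each $D=D_j$ is compatible at every density. Along any model,
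$$\partial_b(\mathrm E_D\partial_a\ell)=\mathrm E_D\partial_a\partial_b\ell-\mathrm{cov}_D(\Phi s_a,s_b),$$
which is symmetric in $a,b$ by (8). Define
$$L_j(q)=\int_0^1\mathrm E_{q_t}[\partial_t\ell(q_t)\mid x_{\le j}]\,\mathrm dt,\qquad q_t=1+t(q-1).$$
Given a model $p_\theta$, apply the symmetry to the model $(t,\theta)\mapsto1+t(p_\theta-1)$. It lets us exchange $\partial_t$ and $\nabla_\theta$ under the integral, and we obtain $\nabla L_j(p_\theta)=\mathrm E_{D_j}\nabla\ell(p_\theta)$.

We have $L_0=0$ and $L_r(q)=\ell(q)-\ell(1)$. Put $b=\ell(1)$ and $S_j=L_j-L_{j-1}$. Then $\ell=b+\sum_jS_j$. Each $S_j$ is a smooth loss that depends on $x$ only through $x_{\le j}$, and
$$\nabla S_j=-\Pi_j\Phi s=-\Phi\Pi_js.\tag{9}$$

*Step 2: $S_j$ is a conditional loss.* Join $q$ to $q'$ by the model $\prod_k\{(1-t)q_k+tq'_k\}$. Let $\Gamma$ be the set of values $x_{<j}$ at which $q_j$ and $q'_j$ agree. The function $v=\Pi_js$ lies in $N_{D_{j-1}}$ and vanishes on $\Gamma$. By continuity, (5) holds with $g=1_\Gamma$, so $1_\Gamma\Phi v=0$. By (9), $S_j(q)=S_j(q')$ on $\Gamma$. This is property 1.

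To prove property 2, we may now assume that $q_k=p_k$ for all $k\ne j$. The segment $q_t=p+t(q-p)$ has score $v_t=(q-p)/q_t$. It satisfies $\Pi_jv_t=v_t$ and $p/q_t=1-tv_t$. Let $g\ge0$ be a function in $V$ of $x_{<j}$. With all operators and inner products taken at $q_t$,
$$\frac{\mathrm d}{\mathrm dt}\mathrm E_p[gS_j(q_t)]=-\langle g\,\Phi v_t,1-tv_t\rangle=t\langle\Phi v_t,T_{D_{j-1},g}v_t\rangle\ge0$$
by Lemmas 1 and 2. Integration over $t\in[0,1]$ gives property 2.

*Step 3: cyclic blocks.* By Lemma 4 and (9), $\nabla S_j=-c_q\Pi_js$, where $c_q$ is a function of $x_{<j}$ that may depend on the current density $q$. Lemma 1 gives $\mathrm E[c_qgw^2]\ge0$ for $w\in\Pi_jV$ and $g\ge0$ as in Step 2. Thus $c_q\ge0$.

To compare two densities $q$ and $q'$, consider the model proportional to
$$q\exp\{\theta_0\log(q'/q)+\theta_1f_1+\theta_2f_2\}.$$
Here $f_1,f_2\in V$ are nonconstant one-variable functions of two different coordinates in $B_j$. Put $w_a=\Pi_js_a$. Then
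$$c_\theta=-\frac{\mathrm E_\theta[w_1\partial_1S_j\mid x_{<j}]}{\mathrm E_\theta[w_1^2\mid x_{<j}]}.$$
The denominator is the conditional variance of $f_1$. It is bounded away from zero, locally uniformly in $\theta$, because the densities are bounded above and below. So $c_\theta$ is $C^1$ in $L^2$. Equality of the mixed derivatives of $S_j$ gives
$$(\partial_bc)\,w_a=(\partial_ac)\,w_b.\tag{10}$$
For each $x_{<j}$, the functions $w_1,w_2$ of $x_{B_j}$ are linearly independent. Hence $\partial_1c=\partial_2c=0$. Equation (10) with $(a,b)=(1,0)$ then gives $\partial_0c=0$. Thus $c_q=c_{q'}=:c_j$. Since $S_j(1)=0$, integration gives $S_j=-c_j\log q_j$.

*(c) ⇒ (a).* Use the extension (2). The excess risk is a sum of one contribution from each block.

For an acyclic block, $S_j$ enters with probability $1-\sum_{M\supset B_j}\pi_M$. By (1), this is a nonnegative function of $x_{<j}$. The contribution is nonnegative by property 2.

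For a cyclic block and $C\subset B_j$, let $\lambda_C(x)$ be the probability that the missing part of $B_j$ is $C$. If $C\ne\emptyset$, then (1) shows that $\lambda_C$ is a function of $(x_{<j},x_{B_j\setminus C})$. The same holds for $C=\emptyset$, because $\sum_C\lambda_C=1$. Put
$$h_C=q(x_{B_j\setminus C}\mid x_{<j})\big/p(x_{B_j\setminus C}\mid x_{<j}),$$
with $h_{B_j}=1$. Then $\mathrm E_p[\lambda_Ch_C\mid x_{<j}]=\mathrm E_q[\lambda_C\mid x_{<j}]$. The contribution of the block is
$$\mathrm E_p\Big[c_j\sum_C\lambda_C(-\log h_C)\Big]\ge\mathrm E_p\Big[c_j\sum_C\lambda_C(1-h_C)\Big]=0.$$

*(K) ⇒ (d) ⇒ (e).* By Lemma 2, $\Phi$ commutes with $T$. So $\mathcal I_2$ is symmetric, and Lemma 1 gives $0\preceq\mathcal I_2\preceq\bar\pi\mathcal I_3$. Nondegeneracy gives $\mathcal I_3\succ0$. Hence the eigenvalues of $\mathcal I_3^{-1}\mathcal I_2$ lie in $[0,\bar\pi]$, which proves (d). Under (d), $\mathcal I_1=\mathcal I_3(1-\mathcal I_3^{-1}\mathcal I_2)$ is nonsingular.

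*(e) ⇒ (K).* Take the model proportional to $pe^{\theta v}$, with $v$ nonconstant. Let only the pattern $M$ occur, with $\pi_M=\lambda g$, where $0\le g\le1$ and $0\le\lambda<1$. Then
$$\mathcal I_1=\langle\Phi v,v\rangle-\lambda\langle\Phi v,T_{M,g}v\rangle.$$
This is positive at $\lambda=0$ and never vanishes, so it is positive on $[0,1)$. Letting $\lambda\uparrow1$ gives condition (iii) of Lemma 2. ∎

**Proof of Theorem 2.** The gradient identity is in Lemma 5, and uniqueness follows by integration along segments. The eigenvalue bound was obtained in the proof of Theorem 1.

Let $q_t=p+t(q-p)$ and $v_t=(q-p)/q_t$, and take all operators at $q_t$. We have $\partial_t\ell_M(q_t)=-\mathrm E_M\Phi v_t$ and $p/q_t=1-tv_t$. Therefore
$$\frac{\mathrm d}{\mathrm dt}R_\pi(p,q_t)=-\langle(1-T)\Phi v_t,1-tv_t\rangle=t\langle\Phi v_t,(1-T)v_t\rangle.$$
The case $T=0$ is the derivative of $\mathrm{Div}(p,q_t)$. Lemma 1 and integration give (3). Similarly, for every nonnegative $g\in V_{-M}$,
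$$\frac{\mathrm d}{\mathrm dt}\mathrm E_p\big[g\{\ell(q_t)-\ell_M(q_t)\}\big]=t\langle\Phi v_t,T_{M,g}v_t\rangle\ge0.$$
Integration gives (4). ∎

**Proof of Corollary 1.** A strongly connected graph gives a single cyclic block, and Theorem 1(c) applies. Otherwise there are two cases. If $r\ge2$, the loss $-\sum_jj\log q_j$ satisfies (c) and is not of the stated form. If there is a single acyclic block, then $\mathcal M\subset\{[d]\}$, and every smooth proper loss has an ignorable extension. ∎

### B.3 Proofs for Section 4

**Proof of Theorem 3.** Fix $p\in\mathcal P_{\mathcal U}$. For $v\in\mathcal U$, let $-\Phi v$ be the derivative of $\ell$ at $p$ along the tilt by $v$. This defines a linear map on $\mathcal U$. Write $\mathrm{cov}_i=\mathrm{cov}_{\{i\}}$. Lemma 5 gives
$$\mathrm E[\Phi v]=0,\qquad\mathrm{cov}_i(\Phi v,w)=\mathrm{cov}_i(v,\Phi w)\qquad(v,w\in\mathcal U).\tag{11}$$

We use the following fact. If $F\in L^2$ and $\mathrm{cov}_i(F,w)=0$ for all $w\in V_{\{i\}}$, then $F$ does not depend on $x_i$. Indeed, $F-\mathrm E_{\{i\}}F$ is orthogonal to all products $gw$ with $g\in V_{-\{i\}}$, and these span a dense subspace.

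By this fact and (11), if $v$ does not depend on $x_i$, then neither does $\Phi v$. In particular, $\Phi$ maps $V_{\{i\}}$ to functions of $x_i$.

Let $\{i,k\}$ be an edge, and let $\alpha\in V_{\{i\}}$ and $\beta\in V_{\{k\}}$. For $w\in V_{\{i\}}$,
$$\mathrm{cov}_i(\Phi(\alpha\beta),w)=\beta\,\mathrm{cov}_i(\alpha,\Phi w)=\mathrm{cov}_i(\beta\,\Phi\alpha,w).$$
So $\Phi(\alpha\beta)-\beta\Phi\alpha$ does not depend on $x_i$. Likewise $\Phi(\alpha\beta)-\alpha\Phi\beta$ does not depend on $x_k$. Subtract these two functions and center in both $x_i$ and $x_k$ under $\mu$. Writing $F^\circ=F-\int F\,\mathrm d\mu$, we obtain
$$(\Phi\alpha)^\circ(x_i)\,\beta^\circ(x_k)=\alpha^\circ(x_i)\,(\Phi\beta)^\circ(x_k).$$
Hence there is a constant $c$ such that $(\Phi\alpha)^\circ=c\alpha^\circ$ and $(\Phi\beta)^\circ=c\beta^\circ$ for all $\alpha,\beta$. The graph is connected, so $c$ is the same for all edges.

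Now let $v\in\mathcal U$. For every $i$ and every $w\in V_{\{i\}}$, equation (11) gives
$$\mathrm{cov}_i(\Phi v-cv,w)=\mathrm{cov}_i(v,\Phi w-cw)=0.$$
So $\Phi v-cv$ is constant, and therefore $\Phi v=c(v-\mathrm Ev)$.

We have shown that $\nabla\ell=-c_\theta s$ along every exponential tilt. The mixed derivative argument leading to (10) applies with $w_a=s_a$, and its three-parameter model lies in $\mathcal P_{\mathcal U}$. Thus $c$ does not depend on the density. By Lemma 5,
$$\nabla\ell_M=-c\,\mathrm E_Ms=-c\,\nabla\log p_\theta(x_{-M}),$$
which integrates to the stated form.

The excess risk is then $c$ times the Kullback–Leibler divergence between the observed-data laws. This divergence is positive for $q\ne p$, because $\inf\pi_\emptyset>0$. Hence $c\ge0$. ∎

**Proof of Corollary 2.** Every function of two spins is a linear combination of $1,x_i,x_k,x_ix_k$. So Theorem 3 applies, and $c>0$ because the loss depends on $\theta$. For $\theta\ne0$, evaluate the displayed identity at two points with different values of $\theta^\top t(x)$. The two equations determine $c$ and $\log Z(\theta)$. ∎

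### B.4 Proofs for Section 5

**Proof of Theorem 4.** Assume $1\notin M$, and fix a nonzero $v_0\in N_M$. For an integer $m\ge2$, put
$$v=v_0\{1+m^{-1}\sin(mx_1)\},\qquad g=\tfrac\varepsilon2\{1+\sin(mx_1)\}.$$
Use the model proportional to $pe^{\theta v}$ and the mechanism $\pi_M=g$. Since $v\in N_M$, we have $Tv=gv$. The quantity $\mathcal I_3=\mathrm E|\nabla_xv|^2$ is positive and bounded in $m$. On the other hand,
$$\begin{aligned}\mathcal I_2&=\mathrm E[g|\nabla_xv|^2]+\mathrm E[v\,\partial_1v\,\partial_1g]\\&=\frac{\varepsilon m}2\,\mathrm E\big[v_0^2\cos^2(mx_1)+v_0\,\partial_1v_0\cos(mx_1)\big]+O(1).\end{aligned}$$
By the Riemann–Lebesgue lemma, the last expectation tends to $\mathrm E[v_0^2]/2>0$. Choose $m$ with $\mathcal I_2/\mathcal I_3\ge\rho$. Since $\mathcal I_2$ is linear in $g$, multiplying $g$ by a constant in $(0,1]$ gives equality. ∎

**Proof of Theorem 5.** Put $\Lambda=\mathcal I_3^{-1}\mathcal I_2$, so that $\Lambda^\top\mathcal G\Lambda=\mathcal I_2^\top\mathcal J^{-1}\mathcal I_2$. Let $u\in\mathbb R^k$ and $v=u^\top s$. Then $u^\top\mathcal I_2^\top\mathcal J^{-1}\mathcal I_2u$ is the squared norm of the projection of $Tv$ onto the span of the components of $\Phi s$. Hence
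$$u^\top\Lambda^\top\mathcal G\Lambda u\le\langle Tv,Tv\rangle\le\bar\pi\langle v,Tv\rangle=\bar\pi\,u^\top\mathcal I_{\mathrm{mis}}u.$$
This bounds the operator norm of $\Lambda$ in the norm defined by $\mathcal G$, and therefore its spectral radius. ∎

**Proof of Theorem 6.** If $\omega$ depends on no coordinate that can be missing, multiplication by $\omega^{1/2}$ commutes with $T$. Then $\mathcal I_2$ is symmetric and $0\preceq\mathcal I_2\preceq\bar\pi\mathcal I_3$, which gives stability.

For the converse, define
$$k_u=\mathrm E[\omega u]/\mathrm E[\omega],\qquad\Phi u=\omega(u-k_u).$$
This map is symmetric and positive semidefinite, and $\Phi1=0$. Consider the model $\tilde p=p\exp\{\theta(u-k_u)\}$ with $u$ nonconstant. Here $v=(-1,u-k_u)$, so $\mathcal I_3$ is diagonal and the first column of $\mathcal I_2$ is zero. The eigenvalues of $\mathcal I_3^{-1}\mathcal I_2$ are $0$ and $\langle\Phi u,Tu\rangle/\langle\Phi u,u\rangle$.

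Apply stability to the mechanisms $\pi_M=\lambda g$ with $0\le g\le1$, and let $\lambda\uparrow1$. By Lemma 2, every $M\in\mathcal M$ is compatible. For $u\in N_M$ and $g\in V_{-M}$, compatibility reads $k_{gu}=g\,k_u$. Since $M\ne[d]$, we may take $g$ nonconstant, which forces $k_u=0$. Thus $\omega$ is orthogonal to $N_M$, so it is a function of $x_{-M}$. ∎

## C COMPARISON WITH EARLIER CHARACTERIZATIONS

- **Locality.** Shuford et al. (1966) and Bernardo (1979) characterize the logarithmic loss by its dependence on the density at the observed point alone. Allowing dependence on neighboring points admits losses free of the normalizing constant (Dawid et al., 2012). We assume no locality.
- **Chain rules.** The idea that chain rules single out the logarithm is classical. The closest versions are those of Baudot and Bennequin (2015) for entropy and Smith and Bickel (2020) for scoring rules on discrete spaces, where the decomposition is a postulate. Here it is derived from ignorability or from stability, and only along the given patterns. The classification also covers continuous spaces and all the intermediate cases in which other losses survive, and Theorem 3 holds inside a parametric family.
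- **Monotone patterns.** Factoring the likelihood along nested patterns goes back to Anderson (1957). The implication (c) ⇒ (a) combines this idea with the standard Jensen argument for MAR data. The converse implications are the main content of Theorem 1.
- **Ignorability.** Morikawa et al. (2026) and Zou et al. (2026) keep the likelihood and enlarge the class of mechanisms that it can ignore. We keep the MAR mechanisms and determine the class of losses.
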